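# On the Size of the Learning Bonus in the Gittins Index for Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gittins index of a bandit arm exceeds its prior mean by a learning bonus, which is defined through an optimal stopping problem. The size of this bonus has been understood mainly in asymptotic regimes or for Gaussian priors. We determine it up to absolute constant factors for Bernoulli and Gaussian rewards, for every prior with a finite mean, every discount factor and every horizon. The answer is an explicit formula with two terms. One is the value of a single batch of observations, and the other is the value of a sequential search for an unusually good arm at the most profitable scale. It follows that the bonus is monotone in the convex order up to an absolute constant. We also show that no approximation based on a prior quantile, on the mean and variance, or on a single monotone expectation equation can have the same uniform accuracy.

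## 1 Introduction

In a Bayesian multi-armed bandit each action earns a reward and also yields information. When arms are independent and rewards are geometrically discounted, the Gittins index prices this information exactly; see Gittins, Glazebrook and Weber (2011). The index is the mean reward of the arm plus a learning bonus, and an optimal policy pulls an arm of largest index. Over a finite horizon the corresponding index determines whether an unknown arm should be tried against a known one (Bradt, Johnson and Karlin, 1956). The bonus is therefore the basic measure of how much immediate reward should be given up in order to explore. However, it is a supremum over all stopping rules, and its definition does not show which features of the prior make it large.

Explicit expressions for the bonus have long been sought. Kelly (1981) studied Bernoulli arms as the discount factor tends to one. Chang and Lai (1987) obtained asymptotic expansions through a Wiener process problem, from which Brezzi and Lai (2002) developed a closed form approximation. Burnetas and Katehakis (2003) treated long finite horizons. For Gaussian rewards with a Gaussian prior, Russo (2021) showed that the index approaches a prior quantile as discounting vanishes. The closest result to ours is that of Lattimore (2016), who gave non-asymptotic upper and lower bounds on the finite horizon index in the same conjugate model.

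Other proposals apply to any prior. Edwards, Fearnhead and Glazebrook (2016) bound the index from below by requiring the decision taken after one observation to be final. Gutin and Farias (2016) bound it from above by supposing that the mean is revealed. We shall see that the one-step bounds of both kinds can miss the bonus by a factor of the order of the effective horizon.

A related literature asks how the bonus responds to prior variability. Gittins and Wang (1992) proved monotonicity in the weight of certain conjugate priors. Herschkorn (1997) conjectured monotonicity in the convex order, and Yu (2011) obtained comparisons under the stronger order of relative log-concavity. Bayraktar and Wang (2026) give convex order comparisons of posterior updates under arbitrary priors. These results compare priors but do not give the size of the bonus.

This paper asks whether one explicit formula can give the bonus to within constant factors, uniformly over priors, discount factors and horizons. We show that it can for Bernoulli and Gaussian rewards. We are not aware of an earlier guarantee of this kind even for beta priors.

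Section 2 describes the model and states the formula. The lower bound is proved in Section 3 using two simple experiments. The upper bound, which must cover every stopping rule, is proved in Section 4. Section 5 gives consequences and examples, and Section 6 concludes.

## 2 Bernoulli and Gaussian arms with arbitrary priors

### 2.1 The model

We consider a single arm with the following structure.

1. Given an unknown mean $\theta\in\Theta$, the rewards $X_1,X_2,\ldots$ are independent. They are either Bernoulli, with $\Theta=[0,1]$ and variance $v(\theta)=\theta(1-\theta)$, or $N(\theta,1)$, with $\Theta=\mathbb R$ and $v(\theta)=1$. In both cases $|v(\theta)-v(\theta')|\le|\theta-\theta'|$.

2. The prior $F$ is any non-degenerate distribution on $\Theta$ with a finite mean $\mu$. We write $x=\theta-\mu$ and $v=v(\mu)$. Expectation over the prior is denoted $E_F$, and $P_\theta,E_\theta$ refer to the rewards given $\theta$.

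3. The reward at time $t$ has weight $a_t=\gamma^{t-1}$ for $t\le T$ and $a_t=0$ afterwards. Here $0<\gamma\le1$ and $2\le T\le\infty$, with $\gamma<1$ if $T=\infty$.

The *effective horizon* is $H=\sum_{t\ge2}a_t$. It satisfies
$$\sum_{j>t}a_j\le Ha_t,\qquad t\ge1. \tag{2.1}$$

### 2.2 The learning bonus

The index of the arm is
$$\nu=\sup_{\tau\ge1}\frac{E\sum_{t\le\tau}a_tX_t}{E\sum_{t\le\tau}a_t},$$
where $\tau$ ranges over stopping times, possibly infinite, and $E$ averages over both the prior and the rewards. When $T=\infty$ this is the Gittins index. The *learning bonus* is $b=\nu-\mu$.

A stopping rule enters only through its *discounted duration*
$$D(\theta)=\sum_{t\ge1}a_tP_\theta(\tau\ge t)\in[1,1+H].$$
Since $\{\tau\ge t\}$ is determined before $X_t$ is observed,
$$b=\sup_{\tau\ge1}\frac{E_F[xD(\theta)]}{E_F[D(\theta)]}\ge0. \tag{2.2}$$
Randomised rules do not increase this supremum. Restricting to bounded rules does not decrease it, because the duration of $\min(\tau,m)$ converges uniformly to that of $\tau$ as $m\to\infty$.

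### 2.3 A formula for the bonus

Let $\phi(y)=y^2/(1+y)$ for $y\ge0$. This function is increasing and convex.

**Definition 1.** For $H\ge1$, put
$$\sigma=\frac1H+\sqrt{\frac vH},\qquad \Psi(s)=\frac{Hs}{v+s}\,E_F\,\phi\big((x-s)_+\big),$$
and define $B=B_0+B_1$, where
$$B_0=E_F\frac{x^2}{\sigma+|x|},\qquad B_1=\sup_{s>0}\min\{s,\Psi(s)\}.$$
For $H<1$, define $B=H\,E_F\,\phi(|x|)$.

The quantity $\sigma$ is, roughly, the smallest change in the mean which can be detected within the horizon. The term $B_0$ values a single batch of observations. The function $\Psi(s)$ values a sequential search for a mean exceeding $\mu+s$.

**Theorem 2.** *For both reward models and every choice of $F$, $\gamma$ and $T$,*
$$\frac{B}{400}\le b\le13000\,B.$$

We have not tried to optimise the constants. The proof occupies the next two sections. We assume $H\ge1$ until the end of Section 4, where the easier case $H<1$ is treated.

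We shall use one standard consequence of log-concavity. If $Y\sim N(d,1)$, then the law of $Y-u$ given $Y>u$ is stochastically decreasing in $u$. In particular,
$$E[Y-u\mid Y>u]\le E[Y\mid Y>0]\le d+1,\qquad d,u\ge0. \tag{2.3}$$

## 3 Two simple experiments and the lower bound

### 3.1 A single batch

The first rule takes a preliminary sample and then makes a final decision. With a sample of size one, this is the restriction used by Edwards, Fearnhead and Glazebrook (2016). Frazier and Powell (2010) use larger batches to value information in ranking and selection.

**Lemma 3.** $b\ge B_0/64$.

**Proof.** Let $k=\lceil H/2\rceil$. Pull the arm $k$ times, then continue forever with probability $g(\bar X_k)$ and otherwise stop. Here $g$ is zero below $\mu-5\sigma$, one above $\mu+5\sigma$, and linear in between.

The function $G(\theta)=E_\theta g(\bar X_k)$ is increasing, and
$$D(\theta)=\sum_{t\le k}a_t+G(\theta)\sum_{t>k}a_t.$$
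We have $\sum_{t>k}a_t\ge H-(k-1)\ge H/2$ and $D\le2H$. Since $E_Fx=0$, Eq. (2.2) gives
$$b\ge\tfrac14E_F\big[x\{G(\theta)-G(\mu)\}\big]. \tag{3.1}$$

In both models
$$G'(\theta)=\frac{P(|Y-\mu|<5\sigma)}{10\sigma}$$
for a suitable $Y$. For Gaussian rewards $Y=\bar X_k$. For Bernoulli rewards, $G'(\theta)=kE[g((S+1)/k)-g(S/k)]$ with $S\sim\mathrm{Bin}(k-1,\theta)$. We can therefore take $Y=(S+U)/k$, with $U$ independent and uniform on $[0,1]$.

Suppose that $|x|\le\sigma$. In either model,
$$|EY-\mu|\le\sigma+\frac1{2k}\le2\sigma,\qquad \operatorname{Var}Y\le\frac{2(v+\sigma)}H+\frac1{3H^2}\le5\sigma^2.$$
Hence $E(Y-\mu)^2\le9\sigma^2$, and Markov's inequality gives $G'(\theta)\ge(16/25)/(10\sigma)\ge1/(16\sigma)$.

As $G$ is increasing, it follows for every $\theta$ that
$$x\{G(\theta)-G(\mu)\}\ge\frac{|x|\min(|x|,\sigma)}{16\sigma}\ge\frac{x^2}{16(\sigma+|x|)}.$$
Substitution in Eq. (3.1) gives the result. ∎

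### 3.2 A threshold rule

A fixed batch is wasteful when the arm is very probably ordinary but has a small chance of being much better. For this case we use
$$\tau_s=\inf\{t\ge1:\bar X_t\le\mu+s\}.$$
The trade-off between the survival probability of such a rule and its expected length is classical in sequential testing; see Lorden (1977). We need the following elementary estimate.

**Lemma 4.** *Let $s>0$ and $y>0$ be such that $\theta=\mu+s+y\in\Theta$. Then*
$$\frac{P_\theta(\tau_s=\infty)}{E_{\mu+s/2}\,\tau_s}\ge\frac12\cdot\frac{s}{v+s}\cdot\frac y{1+y}.$$

**Proof.** Put $\lambda=\mu+s$, $S_t=\sum_{i\le t}(X_i-\lambda)$ and $\tau^+=\inf\{t:S_t>0\}$. Reversing the first $t$ increments shows that $P_\theta(\tau_s>t)$ is the probability that $t$ is a strict ascending ladder epoch (Feller, 1971, Chapter XII). The elementary renewal theorem then gives $P_\theta(\tau_s=\infty)=1/E_\theta\tau^+$. By Wald's identity,
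$$P_\theta(\tau_s=\infty)=\frac{y}{E_\theta S_{\tau^+}},\qquad E_{\mu+s/2}\,\tau_s=\frac{E_{\mu+s/2}[-S_{\tau_s}]}{s/2}.$$

For Bernoulli rewards, $S_{\tau^+}\le1-\lambda$ and $-S_{\tau_s}\le\lambda$. The required ratio is thus at least $ys/(2v(\lambda))$, and $v(\lambda)\le v+s$.

For Gaussian rewards, condition on the crossing time and the preceding position. Eq. (2.3) bounds the two expected overshoots by $1+y$ and $1+s/2$. The ratio is then at least $\frac y{1+y}\cdot\frac s{2+s}$, which suffices. ∎

**Proposition 5.** $B\le322\,b$.

**Proof.** Fix $s$ with $\Psi(s)>0$, and let $D$ be the duration of $\tau_s$. A monotone coupling of the rewards shows that $D$ is increasing. Write
$$y=(x-s)_+,\qquad K=\frac{Hs}{v+s}\cdot\frac y{1+y},$$
so that $\Psi(s)=E_F[yK]$.

Take $0<\eta\le s/2$ and put $D_*=D(\mu+\eta)$. We have $D_*\le E_{\mu+s/2}\tau_s$ and $D(\theta)\ge HP_\theta(\tau_s=\infty)$. Lemma 4 therefore gives $D(\theta)\ge KD_*/2$. Since $(x-\eta)(D-D_*)\ge0$ everywhere,
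$$
\begin{aligned}
E_F[(x-\eta)D]&=E_F[(x-\eta)(D-D_*)]-\eta D_*\\
&\ge D_*\big\{E_F[y(K/2-1)_+]-\eta\big\}\\
&=D_*\big\{\Psi(s)/2-E_F[y\min(K/2,1)]-\eta\big\}.
\end{aligned}
$$

We claim that $y\min(K/2,1)\le2x^2/(\sigma+|x|)$. This is immediate if $x\le s$ or $x\ge\sigma$. If $s<x<\sigma$, the inequality $H\sigma^2\le2(v+\sigma)$ gives
$$K\le\frac{H\sigma x}{v+\sigma}\le\frac{2x}\sigma,$$
and the claim again follows.

Consequently $b\ge\eta$ whenever $0<\eta\le\min\{s/2,\Psi(s)/2-2B_0\}$. Since also $b\ge0$, taking the supremum over $s$ yields $b\ge B_1/2-2B_0$. Lemma 3 now gives $B\le2b+5B_0\le322b$. ∎

## 4 Limits on the duration of an arbitrary rule

By Eq. (2.2), a large bonus requires a rule which runs for much longer on good arms than on ordinary ones. In this section we bound how far this is possible.

Throughout, $\tau$ is a non-randomised stopping time bounded by an integer $m$, so that $D$ is smooth. Let $N$ be independent of the rewards, with $P(N\ge t)=a_t$, and put $M=\min(\tau,N)$. Then $D(\theta)=E_\theta M$. Moreover, $M$ is a bounded stopping time when $N$ is included in the initial information.

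### 4.1 Small changes in the mean

The first bound below uses the argument of the sequential information inequality of Wolfowitz (1947).

**Lemma 6.** *In the interior of $\Theta$,*
$$|D'(\theta)|\le D(\theta)\min\left\{\sqrt{2H/v(\theta)},\,H\right\}.$$
*This holds for every $H>0$.*

**Proof.** Let $W_t=\sum_{i\le t}(X_i-\theta)$. Differentiating the likelihood and applying optional stopping gives
$$v(\theta)D'(\theta)=E_\theta[MW_m]=E_\theta[(M-1)W_M].$$
Wald's second identity gives $E_\theta W_M^2=v(\theta)D(\theta)$. By Eq. (2.1),
$$E_\theta(M-1)^2\le E_\theta[M(M-1)]=2\sum_t\sum_{j>t}a_jP_\theta(\tau\ge j)\le2HD(\theta).$$
The first bound follows from the Cauchy–Schwarz inequality.

For the second, put $Z_t=\sum_{j>t}a_j1\{\tau\ge j\}$. The events $\{\tau\ge j\}$ with $j\le t$ are independent of $X_t$, so
$$v(\theta)D'(\theta)=\sum_{t\le m}E_\theta[(X_t-\theta)Z_t].$$
Now $0\le Z_t\le Ha_t1\{\tau\ge t\}$. The $t$th term is therefore at most $Ha_tP_\theta(\tau\ge t)E_\theta(X_1-\theta)_+$ in absolute value. In both models $E_\theta(X_1-\theta)_+\le v(\theta)$, and summing over $t$ gives the result. ∎

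**Corollary 7.** *The function $\log D$ is $(4/\sigma)$-Lipschitz on $\{\theta\in\Theta:|x|\le\sigma/2\}$.*

**Proof.** If $v\ge\sigma$, then $v(\theta)\ge v/2$ on this set. Also $v\ge1/H$, so $\sigma\le2\sqrt{v/H}$. Hence $\sqrt{2H/v(\theta)}\le4/\sigma$.

If $v<\sigma$, then $H\sigma=1+\sqrt{Hv}<1+\sqrt{H\sigma}$, which implies $H<3/\sigma$. In either case Lemma 6 applies. ∎

### 4.2 Large changes in the mean

A prior may place mass at many different distances above its mean. Bounding each scale separately and adding the bounds would lose a factor of order $\log H$. The next lemma avoids this loss by controlling all moderate increases in the mean through one random variable.

Fix $\theta_0\in\Theta$, and write $D_0=D(\theta_0)$ and $v_0=v(\theta_0)$. Put $z_0=1$ for Gaussian rewards and $z_0=\theta_0$ for Bernoulli rewards.

**Lemma 8.** *There is a random variable $W^*\ge0$ with $E(W^*)^2\le4v_0D_0$ such that, for all $z>0$ with $\theta=\theta_0+z\in\Theta$,*
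$$
D(\theta)\le
\begin{cases}
eD_0+2eH\,P(zW^*>v_0),&z\le z_0,\\
D_0+2HD_0\min(z,1),&z>z_0.
\end{cases}
$$

**Proof.** Let $W_t=\sum_{i\le t}(X_i-\theta_0)$, and take $W^*=\max_{0\le t\le M}W_t$ under $P_{\theta_0}$. Doob's $L^2$ inequality and Wald's second identity give the moment bound.

For any stopping time $R\ge1$, split the pulls into those made up to time $R$ and those made later. Eq. (2.1) gives
$$D(\theta)\le\sum_ta_tP_\theta(\tau\ge t,R\ge t)+H\sum_ta_tP_\theta(\tau\ge t,R=t). \tag{4.1}$$

Suppose first that $z\le z_0$, which implies $v_0>0$. Let $L_t$ be the likelihood ratio of $\theta$ to $\theta_0$ after $t$ observations. It equals $\exp(zW_t-tz^2/2)$ for Gaussian rewards and $\prod_{i\le t}\{1+z(X_i-\theta_0)/v_0\}$ for Bernoulli rewards. In both cases $L_t\le\exp(zW_t/v_0)$.

Take $R=\inf\{t:zW_t>v_0\}$. On $\{R\ge t\}$ we have $L_{t-1}\le e$, so the first sum in Eq. (4.1) is at most $eD_0$.

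For the second sum, we show that under $P_{\theta_0}$ the conditional mean of $L_t$, given $X_1,\ldots,X_{t-1}$ and $R=t$, is at most $2e$. For Bernoulli rewards this follows from $L_t\le L_{t-1}\theta/\theta_0\le2e$. For Gaussian rewards,
$$L_t\le e\exp\{z(W_t-1/z)-z^2/2\}.$$
The overshoot $W_t-1/z$ is conditionally stochastically smaller than $|Z|$, with $Z$ standard normal. The bound follows from $Ee^{z|Z|}\le2e^{z^2/2}$.

The second sum in Eq. (4.1) is therefore at most
$$2e\sum_ta_tP_{\theta_0}(\tau\ge t,R=t)=2eP_{\theta_0}(R\le M)=2eP(zW^*>v_0).$$
This proves the first case.

Now suppose that $z>z_0$. For Gaussian rewards it is enough that $D(\theta)\le1+H$ and $D_0\ge1$. For Bernoulli rewards let $R$ be the time of the first success. A run of failures is no more likely under $\theta$ than under $\theta_0$, so the first sum in Eq. (4.1) is at most $D_0$. The second sum is $\theta$ times the first. Since $\theta<2z$ and $z\le1$, the result follows. ∎

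We next integrate this bound over the upper tail of the prior. Put
$$\rho=\max(\sigma/2,\,20B).$$

**Lemma 9.** *If $|\theta_0-\mu|\le\rho/2$, then $E_F[xD(\theta);x>\rho]\le6000\,BD_0$.*

**Proof.** For $u\ge\rho$ we have $u/2>B_1$, so the definition of $B_1$ forces $\Psi(u/2)\le B$. When $x\ge u$,
$$\phi(x-u/2)\ge\phi(x/2)\ge x\min(x,1)/6.$$
It follows that
$$H\,E_F[x\min(x,1);x\ge u]\le6B(1+2v/u),\qquad u\ge\rho. \tag{4.2}$$

On $\{x>\rho\}$, the difference $z=\theta-\theta_0$ satisfies $x/2<z<3x/2$. Lemma 8 and Tonelli's theorem give
$$
\begin{aligned}
E_F[xD;x>\rho]\le{}&eD_0E_F[x;x>\rho]\\
&+2HD_0E_F[x\min(z,1);x>\rho,\ z>z_0]+2e\,E\,I(W^*),
\end{aligned}
\tag{4.3}
$$
where
$$I(w)=H\,E_F[x;\ x>\rho,\ z\le z_0,\ zw>v_0].$$

The first term is at most $3eBD_0$, because $x\le3x^2/(\sigma+x)$ for $x\ge\sigma/2$.

In the second term we have $x>u$, where $u=\max(\rho,2z_0/3)$. Moreover $v\le2u$. For Gaussian rewards this follows from $u\ge2/3$, and for Bernoulli rewards from $v\le\mu\le\theta_0+\rho/2$. By Eq. (4.2), the second term is at most
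$$2D_0\cdot\tfrac32\cdot30B=90BD_0.$$

For the third term, fix $w$ such that the event defining $I(w)$ is non-empty. Then $w>0$ and $v_0>0$. Put $u=\max\{\rho,2v_0/(3w)\}$. On that event $u<x<2z\le2$, and hence $\min(x,1)\ge u/2$.

We also have $u+2v\le10v_0$. This is immediate for Gaussian rewards. For Bernoulli rewards, $z\le\min(\theta_0,1-\theta_0)\le2v_0$, which gives $u\le4v_0$ and $v\le v_0+\rho/2\le3v_0$. Eq. (4.2) now yields
$$I(w)\le\frac{12B(u+2v)}{u^2}\le\frac{120Bv_0}{u^2}\le\frac{270Bw^2}{v_0}.$$
By the moment bound in Lemma 8, the third term of Eq. (4.3) is at most $2160eBD_0$. It vanishes if $v_0=0$.

The three constants sum to $2163e+90<6000$. ∎

### 4.3 Completing the proof

**Proof of Theorem 2.** Suppose that $H\ge1$. The lower bound follows from Proposition 5. For the upper bound, fix a bounded rule. Since $\sigma\le2\rho$, Markov's inequality gives
$$F(|x|>\rho/2)\le B_0\frac{\sigma+\rho/2}{(\rho/2)^2}\le\frac{10B}\rho\le\frac12.$$
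We can therefore choose $\theta_0\in\Theta$ with $|\theta_0-\mu|\le\rho/2$ and $D_0\le2E_FD$.

If $\rho=20B$, Lemma 9 gives
$$E_F[xD]\le20B\,E_FD+6000BD_0\le12020B\,E_FD.$$

Otherwise $\rho=\sigma/2$. By Corollary 7, for $|x|\le\sigma/2$ we have $D(\theta)\le e^3D_0$ and
$$|D(\theta)-D(\mu)|\le4e^3D_0|x|/\sigma.$$
For $x<-\sigma/2$ we have $x\{D(\theta)-D(\mu)\}\le|x|D(\mu)\le e^3D_0|x|$. Thus, for all $x\le\rho$,
$$x\{D(\theta)-D(\mu)\}\le6e^3D_0\frac{x^2}{\sigma+|x|}.$$
For $x>\rho$ the left hand side is at most $xD(\theta)$. Using $E_Fx=0$ and Lemma 9, we obtain
$$E_F[xD]\le(6e^3+6000)BD_0\le13000B\,E_FD.$$
In both cases the upper bound follows from Eq. (2.2).

It remains to treat $H<1$. Every duration lies in $[1,1+H]$, so Lemma 6 gives
$$|D(\theta)-D(\mu)|\le\min(H,2H|x|)\le\frac{3H|x|}{1+|x|}.$$
Hence $b\le3B$.

Conversely, pull once and continue forever if and only if $X_1>\mu$. The function $G(\theta)=P_\theta(X_1>\mu)$ is increasing. In both models $|G(\theta)-G(\mu)|\ge\min(|x|,1)/3$; for Gaussian rewards this follows from the concavity of the normal distribution function on $[0,1]$. Therefore
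$$b\ge\frac H{1+H}E_F\big[x\{G(\theta)-G(\mu)\}\big]\ge\frac B6.\qquad∎$$

## 5 Consequences and examples

We write $f\asymp g$ when $f/g$ is bounded above and below by positive absolute constants.

### 5.1 Prior variability and the horizon

**Corollary 10.** *There is an absolute constant $C$ with the following properties in both reward models.*

1. *If $F$ is larger than $\tilde F$ in the convex order, then $b(\tilde F)\le C\,b(F)$ for every $\gamma$ and $T$.*
2. *If two choices of $(\gamma,T)$ have the same $H$, their bonuses are within a factor $C$ of each other for every prior.*

**Proof.** Priors comparable in the convex order have the same mean, and hence the same $v$ and $\sigma$. Every integrand in Definition 1 is convex in $x$, so $B(\tilde F)\le B(F)$. Also, $B$ depends on $(\gamma,T)$ only through $H$. Both statements now follow from Theorem 2. ∎

The first statement is the monotonicity proposed by Herschkorn (1997), up to a constant factor in the bonus. We make no claim about the exact inequality. The second gives a guarantee for the device of replacing $T$ undiscounted pulls by the discount factor $(T-1)/T$, as used by Edwards, Fearnhead and Glazebrook (2016).

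### 5.2 Examples

**A uniform prior.** For Bernoulli rewards with a uniform prior and $H\ge1$,
$$B_0=\frac14-\sigma+2\sigma^2\log\Big(1+\frac1{2\sigma}\Big),\qquad \Psi(s)=\frac{Hs}{1/4+s}\Big\{\frac{y^2}2-y+\log(1+y)\Big\},$$
where $y=(1/2-s)_+$. With $T=\infty$ this gives $B\approx0.17$ for $\gamma=0.9$ and $B\approx0.45$ for $\gamma=0.99$. The tabulated bonuses are about $0.20$ and $0.37$ (Gittins, Glazebrook and Weber, 2011). Here the formula is far more accurate than our constants guarantee.

**Rare deviations.** In either model, let $F_{p,\Delta}$ put mass $p\le1/2$ at each of $1/2\pm\Delta$ and the remainder at $1/2$. Assume that $H^{-1/2}\le\Delta\le1/2$.

We have $B_0\le2p\Delta$. Also $\Psi(s)\le4pH\Delta^3$ for $s<\Delta$, and $\Psi(s)=0$ otherwise. Taking $s=\Delta/2$ gives
$$B\ge\tfrac1{13}\min(\Delta,pH\Delta^3). \tag{5.1}$$
Together with Theorem 2, these bounds show that $b\asymp\min(\Delta,pH\Delta^3)$.

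This family exposes large errors in simpler approximations. Take $T=\infty$ and $H\ge16$.

- The choices $(p,\Delta)=(1/H,1/4)$ and $(1/16,H^{-1/2})$ have the same mean and variance. Their bonuses are of orders $1$ and $H^{-1/2}$, so these two moments cannot determine the bonus.
- For the first of these priors, one Bernoulli observation raises the mean by at most $1/(4H)$. An index which makes the next decision final is therefore too small in its bonus by a factor of order at least $H$.
- The one-step optimistic bonus of Gutin and Farias (2016) solves $\hat b=H\,E_F(x-\hat b)_+$. For $(p,\Delta)=(1/H,H^{-1/2})$ it equals $\Delta/2$, whereas $b\asymp\Delta/H$.

### 5.3 The need to choose a scale

It is natural to ask whether the supremum in Definition 1 could be replaced by a single well chosen prior expectation. Call an approximate bonus $\hat b$ *mixture preserving* if
$$\hat b\Big(\frac1J\sum_{j=1}^JF_j\Big)\ge\min_j\hat b(F_j)$$
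whenever the priors $F_j$ have a common mean.

An index given by a prior quantile has this property. So does any index defined as the root $\lambda$ of $E_F\,g(\theta,\lambda)=0$, with $g$ strictly decreasing in $\lambda$. The function $g$ may depend on $\mu$, $\gamma$ and $T$.

**Proposition 11.** *Fix either reward model and a pair $(\gamma,T)$ with $H\ge4$. Suppose that $\hat b$ is mixture preserving and that $c_1b\le\hat b\le c_2b$ for all priors, where $c_1>0$. Then $c_2/c_1\ge c\log H$ for an absolute constant $c>0$.*

**Proof.** Let $J=\lfloor\log_4H\rfloor$ and $\varepsilon=2^{-J-1}$. For $1\le j\le J$ put
$$\Delta_j=2^{-j},\qquad p_j=\frac{\varepsilon}{H\Delta_j^3},\qquad F_j=F_{p_j,\Delta_j}.$$
Since $H\Delta_j^2\ge1$, we have $p_j\le\varepsilon/\Delta_j\le1/2$. Eq. (5.1) gives $B(F_j)\ge\varepsilon/13$.

For the equally weighted mixture $F$ of these priors,
$$B_0\le\frac{2\varepsilon}J\sum_j\frac1{H\Delta_j^2}\le\frac{3\varepsilon}J,\qquad \Psi(s)\le\frac{4\varepsilon}J\sum_{j:\Delta_j>s}\frac s{\Delta_j}\le\frac{8\varepsilon}J.$$
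Thus $B(F)\le11\varepsilon/J$. The assumptions give $c_2b(F)\ge c_1\min_jb(F_j)$. By Theorem 2, $c_2/c_1$ is at least an absolute positive multiple of $J$. ∎

## 6 Conclusion

We have determined the learning bonus of a Bernoulli or Gaussian arm up to absolute constants, with no assumption on the prior beyond a finite mean. One of two elementary experiments always earns a fixed fraction of it. The first takes one batch and then commits, and the second continues while the running average stays above a fixed level.

Gains from sequential searches at different moderate scales do not add, because every rule must pay for all of them from the single moment bound of Lemma 8. This explains the supremum in the formula, and why mixture preserving approximations cannot be uniformly accurate.

The constants in Theorem 2 are large and their best values remain unknown. Our proof also uses overshoot bounds specific to the two reward models, so a formula for general exponential families would need further work.
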